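# The Exact Worst Case of the Calibrated Label Ranking Multi-label Classification Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated label ranking (CLR) predicts a set of labels by adding up the votes of pairwise classifiers. Mello, Varejão and Rodrigues (2022) determined the worst-case Hamming regret of its weighted version under the assumption that no label has probability above one half. Their value is less than 1/4 and tends to 1/4 as the number of labels grows. This paper removes the assumption and gives the exact worst case over all distributions, for every number of labels. The answer changes: it eventually exceeds 1/4 and converges to an explicit constant, approximately 0.25716. The exact worst-case regrets for subset 0/1 loss, Jaccard distance and F-measure, for which only lower bounds were known, are also determined. For the underlying ranking method, the worst-case regret in normalized rank loss, previously known to be at least 1/6, is shown to tend to 1.

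**Keywords:** Multi-label learning, Worst-case regret, Pairwise preference

## 1. Introduction

A multi-label classifier assigns to each instance a subset of $n$ labels. Since there are $2^n$ subsets, many methods break the task into binary problems. Ranking by pairwise comparison (RPC) trains one classifier for each pair of labels and sorts the labels by their votes (Hüllermeier and Fürnkranz, 2004). Calibrated label ranking (CLR) cuts this ranking at the score of an additional, artificial label (Fürnkranz et al., 2008). Adding up weighted votes can produce a suboptimal prediction even when every binary classifier returns exact probabilities. The worst-case regret measures how large this error can be.

Worst-case regrets of multi-label methods were studied by Dembczyński et al. (2012b) and Waegeman et al. (2014). The closest work is that of Mello et al. (2022), who carried out such an analysis for weighted CLR and RPC. Their Theorem 2 gives the exact worst-case Hamming regret among distributions whose marginals are all at most $1/2$. Their Theorems 3 to 6 give lower bounds for four other metrics. We know of no later improvement of these results.

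Under their restriction, every disagreement between CLR and the Hamming-optimal prediction is a false positive. In general, false positives and false negatives can occur together, and their interaction makes the regret larger. The main result of this paper, Theorem 2, resolves this interaction exactly. The table compares the results, which hold here for every $n\ge2$.

| Metric | Mello et al. (2022) | This paper |
|---|---|---|
| Hamming loss | exact if all marginals are $\le\frac12$; limit $\frac14$ | exact over all distributions; limit $\kappa\approx0.25716$ |
| Subset 0/1 loss | $\ge\frac n{n+1}$ | $=\frac n{n+1}$ |
| Jaccard distance | $\ge1-\frac1n$ | $=1-\frac1n$ |
| F-measure | $\ge1-\frac{n+3}{(n+1)^2}$, and an example with regret tending to $\frac23$ | $=\max\{\frac23,\,1-\frac{n+3}{(n+1)^2}\}$ |
| Normalized rank loss (RPC) | $\ge\frac16$ if $4\mid n$ | between $1-\sqrt{8/(n-1)}$ and $1$ |

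Section 2 sets out the framework. Section 3 states and discusses the results, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Multi-label Learning

We use the probabilistic framework of Dembczyński et al. (2012b). An instance is fixed, and its labelling is a random subset $Y$ of $[n]=\{1,\dots,n\}$, $n\ge2$, with conditional distribution $\mathbf P$. Write
$$p_i=\mathbf P(i\in Y),\qquad x_i=2p_i-1 .$$
Unless stated otherwise, suprema are taken over all distributions on subsets of $[n]$.

### 2.1 Multi-label metrics

For a prediction $z\subseteq[n]$, the Hamming loss is $|Y\triangle z|/n$ and the subset 0/1 loss is $[\![Y\ne z]\!]$, where $[\![\cdot]\!]$ denotes an indicator. The Jaccard distance and the F-measure loss are $1-J$ and $1-F$, where
$$J(Y,z)=\frac{|Y\cap z|}{|Y\cup z|},\qquad F(Y,z)=\frac{2|Y\cap z|}{|Y|+|z|}=\frac{2J(Y,z)}{1+J(Y,z)},$$
and $J(\emptyset,\emptyset)=F(\emptyset,\emptyset)=1$.

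The normalized rank loss of a ranking is the fraction of pairs $i\in Y$, $j\notin Y$ in which $j$ is placed ahead of $i$. It is zero if there are no such pairs.

### 2.2 Optimal risk and regret

The risk of a prediction is its expected loss. Its regret is its risk minus the smallest possible risk. The regrets for the five losses above are denoted by $r_H,r_s,r_J,r_F$ and $r_{\hat r}$.

A mode of $\mathbf P$ is optimal for subset 0/1 loss, and $\{i:x_i>0\}$ is optimal for Hamming loss. Comparing labels one at a time gives
$$n\,r_H(z)=\sum_{i\in z:\,x_i<0}|x_i|+\sum_{i\notin z:\,x_i>0}|x_i|. \tag{1}$$

### 2.3 Ranking by pairwise comparison

For $i\neq j$, the weighted vote for $i$ against $j$ is
$$f_{ij}=\frac{\mathbf P(i\in Y,\ j\notin Y)}{\mathbf P(|Y\cap\{i,j\}|=1)}.$$
If the denominator vanishes, any values in $[0,1]$ with $f_{ij}+f_{ji}=1$ may be used. All results hold for every such choice.

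RPC returns a ranking $h^{\rm rpc}$ by decreasing score $\sum_{j\ne i}f_{ij}$. CLR returns the set $h=h^{\rm clr}$ of labels $i$ for which
$$\sum_{j\ne i}f_{ij}+p_i>\sum_{j=1}^n(1-p_j). \tag{2}$$
These are the weighted methods analyzed by Mello et al. (2022).

Put $g_{ij}=2f_{ij}-1$ and $g_{ii}=0$, so that $g_{ij}=-g_{ji}$. Then (2) is equivalent to
$$T_i:=x_i+\sum_{j=1}^n(g_{ij}+x_j)>0. \tag{3}$$
We have $g_{ij}=(p_i-p_j)/\mathbf P(|Y\cap\{i,j\}|=1)$ whenever the denominator is positive. This denominator is at most $p_i+p_j$, so
$$x_i>x_j\quad\Longrightarrow\quad g_{ij}\ge d(x_j,x_i),\qquad\text{where } d(s,t)=\frac{t-s}{2+s+t}. \tag{4}$$
For $-1\le s<t\le1$, the function $d$ is nonincreasing in $s$ and nondecreasing in $t$.

Next, $f_{ij}\ge\mathbf P(i\in Y,j\notin Y)\ge p_i-p_j$. Applying this to both orders of a pair gives
$$x_i-1\le g_{ij}+x_j\le x_i+1. \tag{5}$$
When (3) is summed over a set $Z$, the votes inside $Z$ cancel, and (5) yields
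$$\sum_{i\in Z}T_i\le(n+1)\sum_{i\in Z}x_i+|Z|(n-|Z|). \tag{6}$$
Inequality (5) and this summation come from Mello et al. (2022, Appendix B).

## 3. Theoretical insights

Let
$$H_n=\sup_{\mathbf P}r_H(h^{\rm clr}),\qquad M_n=\frac{\lfloor n^2/4\rfloor}{n+1}.$$
Theorem 2 of Mello et al. (2022) states that the supremum restricted to distributions with all $p_i\le1/2$ is $M_n/n$. We begin with distributions that can do worse.

Partition $[n]$ into nonempty sets $A,B,C$ of sizes $a,b,c$. For $0<v<u<1$, define
$$\mathbf P_{u,v}(A\cup C)=\frac{1-u}2,\qquad \mathbf P_{u,v}(B)=\frac{1+v}2,\qquad \mathbf P_{u,v}(\emptyset)=\frac{u-v}2 .$$
Let $\mathbf P^\epsilon_{u,v}=(1-\epsilon)\mathbf P_{u,v}+\epsilon\mathbf Q$, where $\mathbf Q$ is uniform on the singletons $\{j\}$ with $j\in A\cup B$. Steering votes by singletons of small probability is a device of Mello et al. (2022), who also use three blocks in their example for rank loss. Finally, put
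$$G(u,v)=d(-u,v)=\frac{u+v}{2-u+v}.$$

**Proposition 1** *Let $0<v<u<1$ and $\gamma=G(u,v)$. Suppose that*
$$\Phi:=c-(a+c+1)u-b(\gamma-v)\ge0,\qquad \Psi:=(a+c)(u-\gamma)-(b+1)v\ge0. \tag{7}$$
*For every $\eta\in(0,v)$ and all sufficiently small $\epsilon>0$, CLR accepts every label of $A$ and rejects every label of $B$ under $\mathbf P^\epsilon_{u-\eta,v-\eta}$. Consequently $H_n\ge(au+bv)/n$.*

**Proof** See Appendix A. ■

For example, take $(a,b,c)=(37,4,39)$, $u=1/2$ and $v=2/5$. Then $\gamma=9/19$, $\Phi=39/190$ and $\Psi=0$. Thus $H_{80}\ge201/800$, and the bound $1/4$ fails for unrestricted distributions.

The worst case is described by making both conditions in (7) tight. For positive integers with $a+b+c=n$, let $\delta_*$ be the root in $(0,1)$ of the quadratic equation
$$(n+1)\,\delta\,(n+2-\delta)=c\,\big[2(b+1)+(n-1-2b)\delta\big]. \tag{8}$$
The left side is smaller at $\delta=0$ and larger at $\delta=1$, so there is exactly one such root. Define
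$$V(a,b,c)=\frac12\left[\frac{(a+b)\,c\,(2-\delta_*)}{n+2-\delta_*}+(a-b)\,\delta_*\right].$$

**Theorem 2** *For every $n\ge2$, the worst-case regret of CLR in Hamming loss is*
$$H_n=\frac1n\max\Big(\{M_n\}\cup\{V(a,b,c):\ a,b,c\ge1,\ a+b+c=n\}\Big).$$

**Proof** See Appendix B. ■

The new term matters already at $n=13$, where $V(6,1,6)\approx3.007$ and $M_{13}=3$.

Applying (6) and its mirror image to the two kinds of error separately would give only $H_n\le2M_n/n$, which is about $1/2$. The proof instead compares the scores of two labels: the least probable false positive and the most probable false negative. This comparison limits the two kinds of error jointly.

**Theorem 3** *Let*
$$\kappa=\max_{0<\gamma<1}\left\{\gamma(1-\gamma)+\frac{1-\gamma}{2\gamma}\Big(\sqrt{1+\gamma(1-\gamma)}-1\Big)^2\right\}.$$
*Then $H_n\le\kappa$ for every $n$, and $H_n=\kappa-O(1/n)$.*

**Proof** See Appendix C. ■

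Thus $\kappa$ is the best guarantee that is independent of the number of labels. Taking $\gamma=1/2$ shows that $\kappa>1/4$. Numerically, $\kappa\approx0.25716$, attained near $\gamma=0.486$. In the corresponding distributions, about 45% of the labels are accepted despite having probability about 0.24, and about 6% are rejected despite having probability about 0.70.

**Theorem 4** *For every $n\ge2$, the worst-case regret in subset 0/1 loss is*
$$\sup_{\mathbf P}r_s(h^{\rm clr})=\frac n{n+1}.$$

**Proof** By (3) and (5), $|T_i-(n+1)x_i|\le n-1$. Hence
$$i\in h\ \Longrightarrow\ p_i>\frac1{n+1},\qquad i\notin h\ \Longrightarrow\ p_i\le\frac n{n+1}. \tag{9}$$
Every labelling other than $h$ differs from $h$ in some label, and so has probability at most $n/(n+1)$. This proves the upper bound.

For the lower bound, use the distribution of Mello et al. (2022),
$$\mathbf P([n])=\frac1{n+1},\qquad\mathbf P(\{1\})=\epsilon,\qquad\mathbf P(\emptyset)=\frac n{n+1}-\epsilon. \tag{10}$$
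Here $f_{1j}=1$ for all $j\neq1$, and (2) gives $h=\{1\}$. The regret tends to $n/(n+1)$ as $\epsilon\to0$. ■

The next two metrics require a bound on how probable the most probable label can be if CLR rejects it.

**Proposition 5** *Number the labels so that $p_1\ge\dots\ge p_n$. Suppose that $p_1>1/2$ and that CLR rejects every label with marginal $p_1$. Let $t(s)=s/(p_1+s)-s$ and $m=|\{j\ge2:p_1+p_j<1\}|$. Then $t(s)\le(1-\sqrt{p_1})^2$ for all $s\geq0$, and*
$$2p_1-1\le\sum_{j\ge2}t(p_j)\le m(1-\sqrt{p_1})^2. \tag{11}$$
*Consequently,*
$$1-\sqrt{p_1}\ge\frac1{2+\sqrt{m+2}},\qquad 1-p_1\ge\frac3{4+2\sqrt{n+1}}. \tag{12}$$

**Proof** See Appendix D. ■

**Theorem 6** *For every $n\ge2$, the worst-case regret in Jaccard distance is*
$$\sup_{\mathbf P}r_J(h^{\rm clr})=1-\frac1n.$$

**Proof** See Appendix E. ■

**Theorem 7** *The worst-case regret in F-measure is*
$$\sup_{\mathbf P}r_F(h^{\rm clr})=\begin{cases}\dfrac23,&n=2,3,\\[2mm] 1-\dfrac{n+3}{(n+1)^2},&n\ge4.\end{cases}$$

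**Proof** See Appendix F. ■

The lower bounds in Theorems 4, 6 and 7 are those of Mello et al. (2022), and the matching upper bounds are new. For $n\ge4$, they show that the single family (10) is extremal for all three metrics.

For normalized rank loss, the earlier lower bound is far from the truth.

**Theorem 8** *For every $n\ge2$ and every integer $1\le m\le n-1$,*
$$\sup_{\mathbf P}r_{\hat r}(h^{\rm rpc})\ge\frac{m-1}{m+1}\left(1-\frac m{n-1}\right).$$
*In particular, $1-\sqrt{8/(n-1)}\le\sup_{\mathbf P}r_{\hat r}(h^{\rm rpc})\le1$.*

**Proof** See Appendix G. ■

The choice $m=3$ improves on $1/6$ for all $n\ge6$. The example exploits a fact proved by Dembczyński et al. (2012a): an optimal ranking sorts the labels by marginals in which each labelling is weighted by $1/(|Y|(n-|Y|))$. The votes of RPC ignore these weights.

Finally, the use of weighted votes is essential. Mello et al. (2022) suggest that their analysis also applies when each term $q$ in (2) is replaced by $[\![q>1/2]\!]$. For Hamming loss this is not so. The right side then becomes $N=|\{j:p_j<1/2\}|$. By (4), a label with $p_i>1/2$ receives at least $N+1$ votes, and a label with $p_i<1/2$ receives at most $N-1$. With exact probabilities, binary voting therefore has zero Hamming regret.

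## 4. Conclusion

The worst-case regret of weighted CLR has been determined for Hamming loss, subset 0/1 loss, Jaccard distance and F-measure, for every number of labels and with no assumption on the distribution. For Hamming loss and large $n$, the worst case requires false positives and false negatives at the same time, and the sharp uniform bound is $\kappa>1/4$.

For RPC, the limiting worst-case regret in normalized rank loss is 1. Its exact value for finite $n$ remains open, and the rate in Theorem 8 is not claimed to be optimal.

## References

K. Dembczyński, W. Kotłowski, and E. Hüllermeier. Consistent multilabel ranking through univariate loss minimization. In *Proceedings of the 29th International Conference on Machine Learning*, 2012a. arXiv:1206.6401.

K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. On label dependence and loss minimization in multi-label classification. *Machine Learning*, 88:5–45, 2012b.

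J. Fürnkranz, E. Hüllermeier, E. Loza Mencía, and K. Brinker. Multilabel classification via calibrated label ranking. *Machine Learning*, 73(2):133–153, 2008.

E. Hüllermeier and J. Fürnkranz. Ranking by pairwise comparison: a note on risk minimization. In *IEEE International Conference on Fuzzy Systems*, volume 1, pages 97–102, 2004.

L. H. S. Mello, F. M. Varejão, and A. L. Rodrigues. A worst case analysis of calibrated label ranking multi-label classification method. *Journal of Machine Learning Research*, 23(168):1–30, 2022.

W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, and E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *Journal of Machine Learning Research*, 15(103):3513–3568, 2014.

## Appendix A. Proof of Proposition 1

**Proof** Consider $\mathbf P^\epsilon_{u,v}$ with $\epsilon>0$. The relevant votes are as follows.

- Two labels of $A$ have equal marginals and are separated with positive probability, so $g_{ij}=0$ within $A$. The same holds within $B$.
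- If $i\in A$ and $j\in C$, then $j$ never occurs without $i$, while $\{i\}$ has positive probability. Thus $g_{ij}=1$.
- If $k\in B$ and $j\notin B$, then $g_{kj}\to\gamma$ as $\epsilon\to0$, since these labels are mutually exclusive under $\mathbf P_{u,v}$.

Also $x_j\to-u$ on $A\cup C$ and $x_j\to v$ on $B$. Substituting in (3) gives $T_i\to\Phi$ for $i\in A$ and $T_k\to-\Psi$ for $k\in B$.

With $\delta=u-v$, we have
$$u-\gamma=\frac{\delta(1-u)}{2-\delta},\qquad\gamma-v=\frac{\delta(1+v)}{2-\delta}.$$
Lowering both $u$ and $v$ by $\eta$ leaves $\delta$ unchanged. The new values $\Phi_\eta,\Psi_\eta$ therefore satisfy
$$\Phi_\eta\ge\Phi+(a+c)\eta,\qquad\Psi_\eta\ge\Psi+(a+c)\delta\eta/2. \tag{13}$$
By (7), both are positive, which proves the claim about the prediction. Apply (1), and let first $\epsilon$ and then $\eta$ tend to zero, to obtain $nH_n\ge au+bv$. ■

## Appendix B. Proof of Theorem 2

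**Proof** *Lower bound.* Fix positive integers $a,b,c$ with sum $n$. For $\delta\in(0,1)$, set
$$\gamma=\frac c{n+2-\delta},\qquad u=\gamma+\frac{\delta(1-\gamma)}2,\qquad v=u-\delta .$$
Then $0<\gamma<u<1$ and $u+v=\gamma(2-\delta)$, so $G(u,v)=\gamma$. Direct substitution gives
$$\Phi+\Psi=c-n\gamma-(u+v)=0,$$
$$2(n+2-\delta)\,\Phi=c\big[2(b+1)+(n-1-2b)\delta\big]-(n+1)\delta(n+2-\delta).$$
Let $u_*,v_*$ be the values at $\delta=\delta_*$. There $\Phi=\Psi=0$, and $\Psi=0$ implies $v_*>0$. Moreover,
$$au_*+bv_*=\tfrac12\big[(a+b)(u_*+v_*)+(a-b)\delta_*\big]=V(a,b,c).$$
Proposition 1 gives $nH_n\ge V(a,b,c)$.

For the term $M_n$, repeat the computation of Appendix A with $B=\emptyset$, assigning the probability of $B$ to the empty labelling. Then $T_i\to c-(n+1)u$ on $A$. Taking $a=\lfloor n/2\rfloor$ and letting $u$ increase to $c/(n+1)$ gives $nH_n\ge M_n$.

*Upper bound.* Let
$$A\subseteq\{j:x_j<0,\ T_j\ge0\},\qquad B\subseteq\{j:x_j>0,\ T_j\le0\},\qquad C=[n]\setminus(A\cup B),$$
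and let $a,b,c$ be their sizes. By (1), it suffices to bound $R=\sum_{j\in A\cup B}|x_j|$ for all such sets.

Complementing $Y$, and reversing the conventional votes of pairs that are never separated, changes the sign of every $x_j$, $g_{ij}$ and $T_j$. The roles of $A$ and $B$ are therefore symmetric. If $B=\emptyset$, then (6) gives $R\le a(n-a)/(n+1)\le M_n$. By symmetry, $R\le M_n$ if $A=\emptyset$.

Assume now that $a,b\ge1$. Put
$$u=\max_{j\in A}|x_j|,\qquad v=\max_{j\in B}x_j,\qquad \delta=u-v,\qquad\gamma=G(u,v).$$
By symmetry we may assume $u\ge v$, so $0\le\delta<1$. Let $A_0=\{j\in A:x_j=-u\}$ and $B_0=\{j\in B:x_j=v\}$. By antisymmetry of $g$, there are $i\in A_0$ and $k\in B_0$ with
$$\sum_{j\in A_0}g_{ij}\le0,\qquad\sum_{j\in B_0}g_{kj}\ge0. \tag{14}$$

*Step 1: comparing the scores of $i$ and $k$.* By (4) and the monotonicity of $d$,
$$x_j\le-u\ \Longrightarrow\ g_{kj}\ge\gamma,\qquad\qquad x_j\ge v\ \Longrightarrow\ g_{ij}\le-\gamma. \tag{15}$$
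If $-u<x_j<v$, let $\alpha=d(-u,x_j)$ and $\beta=d(x_j,v)$. Then
$$g_{kj}-g_{ij}\ge\alpha+\beta\ge\frac{\alpha+\beta}{1+\alpha\beta}=d(-u,v)=\gamma. \tag{16}$$
This is the classical triangle inequality for the distance $|p-p'|/(p+p')$.

It follows that $g_{ij}-g_{kj}\le1-\gamma$ for every $j$. By (14) and (15), the average of $g_{ij}-g_{kj}$ over $A_0$ is at most $-\gamma$, and the same holds over $B_0$. All other labels of $A\cup B$ satisfy (16). Hence
$$0\le T_i-T_k=-(u+v)+\sum_j(g_{ij}-g_{kj})\le c-n\gamma-(u+v).$$
In particular, $c\ge1$. Since $\gamma=(u+v)/(2-\delta)$, we obtain
$$u+v\le S(\delta):=\frac{c(2-\delta)}{n+2-\delta}. \tag{17}$$

*Step 2: the score of $i$.* On $[0,1]^2$,
$$\partial_uG=\frac{2(1+v)}{(2-u+v)^2}\ge0,\qquad 0\le\partial_vG=\frac{2(1-u)}{(2-u+v)^2}\le\frac12. \tag{18}$$
For $j\in B$, (4) and (18) give $g_{ij}+x_j\le x_j-G(u,x_j)\le v-\gamma$. For $j\in C$, (5) gives $g_{ij}+x_j\le1-u$. By (4) and (14), $\sum_{j\in A}g_{ij}\le0$. Therefore
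$$0\le T_i\le-u-\sum_{j\in A}|x_j|+b(v-\gamma)+c(1-u).$$
Together with $\sum_{j\in B}x_j\le bv$, this gives
$$R\le K(u,v):=c-(c+1)u+b\big(2v-G(u,v)\big). \tag{19}$$
By (18), $K$ is decreasing in $u$ and increasing in $v$.

Let $\delta_*,u_*,v_*$ be the values constructed above for the present triple $(a,b,c)$, and write $V=V(a,b,c)$. The equation $\Phi=0$ gives $K(u_*,v_*)=au_*+bv_*=V$. Also $u_*+v_*=S(\delta_*)$.

*Step 3: combining the bounds.* By (17),
$$R\le au+bv\le W(\delta):=\tfrac12\big[(a+b)S(\delta)+(a-b)\delta\big].$$
Suppose first that $a-b\le(a+b)c/(n+1)$. Since $S(\delta)\le c(2-\delta)/(n+1)$, we get
$$R\le W(\delta)\le\frac{(a+b)c}{n+1}\le M_n.$$

Suppose instead that $a-b>(a+b)c/(n+1)$. On $[0,1]$,
$$0>S'(\delta)=-\frac{cn}{(n+2-\delta)^2}\ge-\frac c{n+1},$$
so $W$ is increasing. If $\delta\le\delta_*$, then $R\le W(\delta_*)=V$. If $\delta>\delta_*$, then (17) gives
$$2v\le S(\delta)-\delta<S(\delta_*)-\delta_*=2v_*.$$
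In that case, if $u\le u_*$, then $R\le au+bv\le V$. If $u>u_*$, then (19) gives $R\le K(u,v)\le K(u_*,v_*)=V$. This covers all cases. ■

## Appendix C. Proof of Theorem 3

**Proof** For $\gamma,\delta\in(0,1)$, put
$$u=\gamma+\frac{\delta(1-\gamma)}2,\qquad v=u-\delta,\qquad\beta=\frac{u-\gamma}{u+v-\gamma}=\frac{\delta(1-\gamma)}{2\gamma(1-\delta)}.$$
Then $G(u,v)=\gamma$. For any $a+b+c=n$, the quantities in (7) satisfy
$$\Phi+\Psi=c-n\gamma-(u+v),\qquad\Psi=(n\beta-b)(u+v-\gamma)-v. \tag{20}$$
Let $\rho(\gamma,\delta)=(1-\gamma)u-\beta\delta$ and $w=\sqrt{1+\gamma(1-\gamma)}$. Expanding gives
$$\rho(\gamma,\delta)=\gamma(1-\gamma)+\frac{1-\gamma}{2\gamma}\left[w^2+1-w^2(1-\delta)-\frac1{1-\delta}\right].$$
By the AM–GM inequality, the bracket is at most $(w-1)^2$, with equality at $\delta=1-1/w$. The resulting function of $\gamma$ is positive and continuous on $(0,1)$, and tends to zero at both ends. Its maximum is therefore attained, and $\max\rho=\kappa>1/4$.

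*Upper bound.* For a triple $(a,b,c)$, take the parameters of Appendix B at which $\Phi=\Psi=0$. By (20), $c\ge n\gamma$ and
$$b=n\beta-\frac v{u+v-\gamma}\ge n\beta-1.$$
Thus $V(a,b,c)=(n-c)u-b\delta\le n\rho(\gamma,\delta)+1$. Since $M_n/n<1/4$, Theorem 2 gives $H_n\le\kappa+1/n$ for all $n$.

Conditions (7) remain true when $(a,b,c)$ is multiplied by a positive integer $k$ and $u,v$ are kept fixed. By Proposition 1,
$$\frac{V(a,b,c)}n\le H_{kn}\le\kappa+\frac1{kn}.$$
Letting $k\to\infty$ and applying Theorem 2 again gives $H_n\le\kappa$.

*Lower bound.* Fix a maximizing pair $(\gamma,\delta)$, with $\delta=1-1/w$. Since $0<w-1\le\gamma/2$, we have
$$\beta=\frac{(1-\gamma)(w-1)}{2\gamma}\in(0,1-\gamma).$$
The identity $\beta v=(1-\beta)(u-\gamma)$ shows that $v>0$.

Take $c=\lfloor\gamma n\rfloor$, $b=\lfloor\beta n\rfloor$ and $a=n-b-c$, which are positive for large $n$. By (20), $\Phi$ and $\Psi$ are bounded as $n\to\infty$. By (13), lowering $u$ and $v$ by a suitable $\eta=O(1/n)$ makes both nonnegative. Proposition 1 then gives
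$$H_n\ge\frac{a(u-\eta)+b(v-\eta)}n=\rho(\gamma,\delta)+O(1/n)=\kappa+O(1/n).$$
Together with $H_n\le\kappa$, this proves the theorem. ■

## Appendix D. Proof of Proposition 5

**Proof** By (2), a rejected label $i$ satisfies
$$2p_i-1\le\sum_{j\ne i}(f_{ji}-p_j). \tag{21}$$
Let $Z$ be the set of labels with marginal $p_1$. By antisymmetry, some $i\in Z$ satisfies $\sum_{j\in Z\setminus\{i\}}f_{ji}\le(|Z|-1)/2$. For $j\notin Z$, (4) gives $f_{ji}\le p_j/(p_1+p_j)$. Applying (21) to this label $i$ proves the first inequality of (11).

By the AM–GM inequality,
$$t(s)=1+p_1-\frac{p_1}{p_1+s}-(p_1+s)\le(1-\sqrt{p_1})^2.$$
Also $t(s)\le0$ when $p_1+s\ge1$. These two facts prove the second inequality of (11).

With $\lambda=1-\sqrt{p_1}$, (11) implies $(1-2\lambda)^2\le(m+2)\lambda^2$. Hence $\lambda\ge1/(2+\sqrt{m+2})$. The last claim follows from $m\le n-1$ and $1-p_1=\lambda(1+\sqrt{p_1})\ge3\lambda/2$. ■

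## Appendix E. Proof of Theorem 6

**Proof** Under (10), comparing $h=\{1\}$ with $\emptyset$ and letting $\epsilon\to0$ gives the lower bound
$$\frac n{n+1}-\frac1{n(n+1)}=1-\frac1n.$$

For the upper bound, number the labels so that $p_1\ge\dots\ge p_n$. Fix $z\ne h$ and let $D=\mathbb EJ(Y,z)-\mathbb EJ(Y,h)$. Note that $\mathbb EJ(Y,h)\ge p_i/n$ for every $i\in h$.

If $z=\emptyset$, choose $i\in h$. By (9), $D\le1-p_i-p_i/n\le1-1/n$.

If $z\ne\emptyset$, then $\mathbb EJ(Y,z)\le\mathbb E|Y\cap z|/|z|\le p_1$. This suffices when $p_1\le1/2$. It also suffices when $h$ contains a label with marginal $p_1$, since then $D\le p_1(1-1/n)$.

In the remaining case Proposition 5 applies. For $n\ge3$, (12) gives
$$1-D\ge1-p_1\ge\frac3{4+2\sqrt{n+1}}\ge\frac1n.$$
For $n=2$, we claim that $h=\emptyset$. If $p_2=p_1$, this holds by assumption. If $p_2<p_1$, then $T_1-T_2=x_1-x_2+2g_{12}>0$, so $T_2<0$. Now (21) and $f_{12}\ge\mathbf P(\{1\})$ give
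$$2p_1-1\le1-f_{12}-p_2\le\mathbf P(\emptyset).$$
Hence $D\le p_1-\mathbf P(\emptyset)\le1-p_1<1/2$. ■

## Appendix F. Proof of Theorem 7

**Proof** Let $\tau=\min\{1/3,(n+3)/(n+1)^2\}$. The claimed value is $1-\tau$. We will use $\tau\le2/(n+1)$ and $\tau\le1/(n-1)$.

*Lower bound.* Under (10), comparing $h=\{1\}$ with $\emptyset$ gives, in the limit,
$$\frac n{n+1}-\frac2{(n+1)^2}=1-\frac{n+3}{(n+1)^2}.$$
For $n=2,3$, let $Y$ be $\{1\}$ or $\{2\}$ with equal probability. This is the limiting form of the example in Theorem 10 of Mello et al. (2022). By (2), $h=\emptyset$, which has expected F-measure 0. The prediction $\{1,2\}$ has expected F-measure $2/3$.

*Upper bound.* Number the labels so that $p_1\ge\dots\ge p_n$. Fix $z\ne h$ and let $D=\mathbb EF(Y,z)-\mathbb EF(Y,h)$.

Suppose that $z=\emptyset$, and put $k=|h|\ge1$. By (9), $\mathbf P(\emptyset)\le n/(n+1)$. Applying (6) to $h$ gives $\sum_{i\in h}p_i\ge k(k+1)/(2(n+1))$. Therefore
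$$\mathbb EF(Y,h)\ge\frac{2\sum_{i\in h}p_i}{n+k}\ge\frac{k(k+1)}{(n+1)(n+k)}\ge\frac2{(n+1)^2},$$
and $D\le1-\tau$.

Suppose that $z\ne\emptyset$, and let $\bar p$ be the average marginal over $z$. With $\xi=|Y\cap z|/|z|$, we have $F(Y,z)\le2\xi/(1+\xi)$. By Jensen's inequality,
$$\mathbb EF(Y,z)\le\frac{2\bar p}{1+\bar p}\le1-\frac{1-p_1}{1+p_1}. \tag{22}$$
If $\bar p\le1/2$, then $D\le2/3\le1-\tau$.

For every $i\in h$ we have $\mathbb EF(Y,h)\ge2p_i/(n+1)$, because $J(Y,h)\ge1/n$ when $i\in Y$. So if $h$ contains a label with marginal $p_1$, then
$$1-D\ge\frac{1-p_1}2+\frac{2p_1}{n+1}\ge\min\left\{\frac12,\frac2{n+1}\right\}\ge\tau.$$
We may thus assume that $\bar p>1/2$ and that Proposition 5 applies.

*Case 1: $|z|=1$.* Here $D\le p_1$. By (12), $1-D\ge3/(4+2\sqrt{n+1})$. This is at least $1/3$ for $n\le5$ and at least $1/(n-1)$ for $n\ge6$.

*Case 2: $|z|\ge2$ and $n\ne3$.* Since $p_1+p_2\ge2\bar p>1$, we have $m\le n-2$. For $n=2$ this contradicts (11). For $n\geq4$, (12) gives $1-\sqrt{p_1}\ge1/(2+\sqrt n)$.

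If $n=4$, then $p_1\le9/16$, and (22) gives $1-D\ge7/25=\tau$. If $n\ge5$, then
$$1-D\ge\frac{1-p_1}{1+p_1}\ge1-\sqrt{p_1}\ge\frac1{2+\sqrt n}\ge\tau.$$
The last step uses $\tau=2/9$ for $n=5$, and $2+\sqrt n\le n-1$ for $n\ge6$.

*Case 3: $|z|\ge2$ and $n=3$.* We must show $D\le2/3$. Since $t(s)\le1/2-s$ for $s\le p_1$, (11) gives $2p_1+p_2+p_3\le2$. The average of the three marginals is therefore at most $1/2$, so $|z|=2$.

Put $\sigma=p_1+p_2-1>0$. Use (11) again, now with $t(p_2)\le1/2-p_2$ and $t(p_3)\le(1-\sqrt{1/2})^2<1/10$. It gives $p_1+\sigma<3/5$, which is equivalent to
$$p_2>\tfrac25+2\sigma. \tag{23}$$

Let $j$ be the label outside $z$. Checking the six possible values of $(|Y\cap z|,[\![j\in Y]\!])$ shows that
$$F(Y,z)\le\frac23+\frac{|Y\cap z|-1}3-\frac{[\![j\in Y]\!]+[\![Y=\{j\}]\!]}6.$$
Taking expectations,
$$\mathbb EF(Y,z)\le\frac23+\frac{2\sigma-p_j-\mathbf P(\{j\})}6. \tag{24}$$
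We are done if $p_j\ge2\sigma$. Otherwise (23) forces $j=3$ and $p_2-p_3>2/5$.

If $2\in h$, then $\mathbb EF(Y,h)\ge p_2/2>\sigma/3$, and (24) gives $D\le2/3$. If $2\notin h$, adding (21) for labels 1 and 2 gives
$$3\sigma\le f_{31}+f_{32}-2p_3.$$
The denominators of $f_{31}$ and $f_{32}$ are at least $p_2-p_3>2/5$. Their numerators sum to at most $p_3+\mathbf P(\{3\})$. Since $\mathbf P(\{3\})\le p_3$,
$$3\sigma\le\tfrac12p_3+\tfrac52\mathbf P(\{3\})\le\tfrac32\big(p_3+\mathbf P(\{3\})\big).$$
Substituting in (24) gives $D\le2/3$. ■

## Appendix G. Proof of Theorem 8

**Proof** Let $A=\{1,\dots,m\}$ and $B=[n]\setminus A$. With probability $1-\epsilon$, draw $Y$ uniformly from the $m+1$ sets $\{1\},\dots,\{m\},B$. With probability $\epsilon$, draw a uniformly random singleton from $B$.

Two labels in the same block have equal marginals and are separated with positive probability, so $g_{ij}=0$ within each block. Labels of $B$ have strictly larger marginals than labels of $A$, so $g_{ji}>0$ for $j\in B$ and $i\in A$. The RPC scores are therefore above $(n-1)/2$ on $B$ and below it on $A$. However ties are broken, $A$ occupies the last $m$ positions.

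If $Y=\{i\}$ and exactly $q$ labels are ranked behind $i$, the loss is $1-q/(n-1)$. The risk $\mathcal R$ of RPC thus satisfies
$$\mathcal R\ge\frac{1-\epsilon}{m+1}\sum_{q=0}^{m-1}\left(1-\frac q{n-1}\right)=\frac{(1-\epsilon)m}{m+1}\left(1-\frac{m-1}{2(n-1)}\right).$$
Since $Y$ is never $\emptyset$ or $[n]$, the reversed ranking has risk $1-\mathcal R$. The regret is therefore at least $2\mathcal R-1$. Letting $\epsilon\to0$ gives
$$\sup_{\mathbf P}r_{\hat r}(h^{\rm rpc})\ge\frac{m-1}{m+1}\left(1-\frac m{n-1}\right)\ge1-\frac2{m+1}-\frac m{n-1}.$$
Finally, take $m=\lfloor\sqrt{2(n-1)}\rfloor$, which lies between $1$ and $n-1$. Each subtracted term is then at most $\sqrt{2/(n-1)}$. The upper bound of 1 holds because the loss takes values in $[0,1]$. ■
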